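# The Worst-Case Settling Rate of Overloaded FIFO Tunnels in Overlay Networks without Critical Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an overlay that sends at constant rates through a FIFO underlay which cannot carry all of the traffic. Each overloaded link passes on a fixed fraction of its input in the long run, and we ask how far the actual deliveries and backlogs can stray from the resulting linear trends. We assume that no link is critical, meaning that the rate reaching it never exactly equals its capacity.

If the injections have bounded error and each tunnel crosses at most $d$ overloaded links, the worst-case error after $t$ slots has growth exponent exactly $\beta_d=1-1/p_d$. Here $p_d$ is the infimum of the $p>1$ for which the $d\times d$ summation matrix is accretive in $\ell^p$. We have $\beta_2=0$, $\beta_3>1/6$ and $\beta_d=1/2-\Theta(1/d)$. Thus a deterministic underlay can turn finitely many irregular slots into errors almost as large as those of random traffic.

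## I. Introduction

An overlay decides what enters its tunnels and has no control over what happens inside them. When it sends more than the underlay can carry, every congested link thins the flows that cross it. To find out what a tunnel delivers, or how quickly its backlog grows, the overlay can hold its rates fixed and count packets. On a single link the count follows a straight line up to a constant, so the measured rate has error $O(1/t)$. We ask what becomes of this accuracy when tunnels overlap in an arbitrary way.

Throughput optimal routing over a legacy underlay was studied in [2], and in [3] for tunnels that do not overlap. Rai, Singh and Modiano [1] treated overlapping tunnels by using underlay backlogs in place of dual variables. They observed that the two evolve differently, because a flow shrinks at each bottleneck, and they represented this by reduction factors $\epsilon$ whose values are left implicit. Later work allows more general uncontrollable nodes [4]. These papers aim at stability and do not quantify the behavior of the reduction factors.

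Overload is well understood in single-class networks [5], where the queues depend on the primitives in a Lipschitz way [6]. Tunnels make the network multiclass. For FIFO networks with class-independent service rates, Bramson [7] proved that the fluid model converges when no station is overloaded. Khanin, Khmelev, Rybko and Vladimirov [8] proved uniqueness of the steady fluid solution of a FIFO reentrant line with equal service times. Deterministic FIFO networks are known to fluctuate widely when service times depend on the class [9], and to be unstable when the sources are constrained only from above [10]. Neither mechanism is available in our setting. We know of no earlier bound on the order of the error in an overloaded FIFO network with general routes.

In this paper, we find the exact worst-case exponent of that error for underlays without critical links. For $\nu\in\mathbb R^d$ and $p>1$, write $u^{\langle q\rangle}=\operatorname{sgn}(u)|u|^q$ and let

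$$\mathcal E_p(\nu)=\sum_{i=1}^d(\nu_1+\dots+\nu_i)\,\nu_i^{\langle p-1\rangle},$$

$$p_d=\inf\{p\in(1,2]:\mathcal E_p\ge0\text{ on }\mathbb R^d\},\qquad \beta_d=1-1/p_d. \tag{1}$$

Suppose that each tunnel crosses at most $d$ overloaded links and that the injections stay within a constant of their nominal lines. We prove that all errors are $O(t^\beta)$ for every $\beta>\beta_d$. For $d\ge3$ and every $\alpha<\beta_d$, we construct an underlay in which they are not $O(t^\alpha)$. Measured rates therefore settle with worst-case exponent $-1/p_d$, which rises from $-1$ toward $-1/2$ as tunnels get longer.

The proofs use Bramson's entropy function [7], his idea of viewing a network on the time scale of its own fluctuations [11], and Pólya's argument for positive polynomials [14]. The new steps are an entropy estimate across geometrically spaced time windows, the reduction to (1), and the matching construction.

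Section II gives the model, and Section III explains informally why errors can grow. Section IV identifies the long-run rates. Sections V and VI prove the upper and lower bounds.

## II. Model

Time is slotted, and link $e$ has a positive integer capacity $c_e$. The network is finite and starts empty. We ignore links that carry no traffic.

### A. Overlay

A tunnel $l$ is a path with links $l_1,\dots,l_{|l|}$. We write $(l,i)\in e$ when $l_i=e$. Background flows may be counted as tunnels.

Let $D_{l,0}(t)$ be the number of packets injected into $l$ in slots $1,\dots,t$. The number injected per slot is bounded by a constant, and the nominal injection rate is $f_l>0$.

### B. Underlay

Let $D_{l,i}(t)$ count the packets of $l$ transmitted on $l_i$ in slots $1,\dots,t$. The arrivals, departures and backlog of link $e$ are

$$A_e=\sum_{(l,i)\in e}D_{l,i-1},\qquad D_e=\sum_{(l,i)\in e}D_{l,i},\qquad Q_e=A_e-D_e.$$

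Buffers are infinite, and $D_e(t+1)-D_e(t)=\min(c_e,Q_e(t))$. Service is FIFO, with packets that arrive in the same slot ordered arbitrarily. A *run* is a trajectory of this system.

The packets that have reached $e$ by slot $s$ and those that have left it by slot $t$ are two prefixes of one sequence. Hence

$$|D_{l,i}(t)-D_{l,i-1}(s)|\le|D_e(t)-A_e(s)|,\qquad (l,i)\in e. \tag{2}$$

We interpolate all counts linearly between integer times, which makes them Lipschitz.

### C. Reduction factors

A link that receives rate $a_e>c_e$ should thin every flow by $c_e/a_e$. This gives the equations

$$x_{l,0}=f_l,\quad x_{l,i}=\theta_{l_i}x_{l,i-1},\quad a_e=\sum_{(l,i)\in e}x_{l,i-1},\quad \theta_e=\frac{c_e}{\max(c_e,a_e)}. \tag{3}$$

Brouwer's theorem gives a solution $\theta\in(0,1]^E$, where $E$ is the set of links. Lemma 2 shows that it is unique. The ratios $x_{l,i}/f_l$ are the long-run values of the reduction factors of [1].

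Link $e$ is *overloaded*, *critical* or *underloaded* according as $a_e>c_e$, $a_e=c_e$ or $a_e<c_e$. With the other data fixed, at most one value of $c_e$ makes $e$ critical, since the same $\theta$ solves (3) for every larger value.

The quantity we study is the *error*

$$\delta_{l,i}(t)=D_{l,i}(t)-x_{l,i}t,\qquad 0\le i\le|l|.$$

We write $|\delta(t)|$ for its maximum norm. Note that $Q_e(t)=(a_e-c_e)^+t+O(|\delta(t)|)$.

## III. Background

With unit step size, the dual variable that [1] assigns to a link is a single queue fed directly by the injections. If the injections have bounded error, it stays within a constant of a straight line. One might expect the same of the physical backlog once its slope has been corrected by (3).

The following heuristic, which is not used in the proofs, shows why this can fail. A permanently busy link has a fixed total output, so a surplus on one tunnel forces a deficit on the others. A tunnel with a small share of the link keeps nearly all of its surplus. If it crosses several such links, it leaves a nearly equal deficit on the heavy traffic at each of them.

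A later bottleneck can merge these deficits and turn the heavy traffic into a light flow, ready to repeat the process. Each round multiplies the error by a constant. Because delays grow linearly, each round also multiplies the elapsed time by a constant. The result should be a power of $t$.

## IV. Fluid Formulation

We first consider one link, with data $c,a,\theta$ from (3). Index its tunnels by $j$ and let $x_j$ be their nominal input rates, so that $\sum_jx_j=a$.

A *fluid link* consists of nondecreasing Lipschitz inputs $A_j$, outputs $D_j$ and an exit-time map $T$ satisfying two conditions, where $A=\sum_jA_j$:

- **(F1)** $D_j(T(s))=A_j(s)$ for all $j$ and $s$.
- **(F2)** For almost every $s$, either $\dot A=c\dot T$, or $\dot T=1$ and $\dot A\le c$.

Any locally uniform limit of a link, with time and counts rescaled by the same diverging factor, is a fluid link with $T(s)=s+Q(s)/c$. Indeed, the limit serves at rate $c$ wherever $Q>0$. Thus the total output at $T(s)$ equals $A(s)$, and (2) gives (F1). The two alternatives in (F2) hold almost everywhere on $\{Q>0\}$ and $\{Q=0\}$ respectively.

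Let $\phi(y,x)=y\log(y/x)-y+x$. This is nonnegative and vanishes only at $y=x$. The next lemma is the entropy computation of [7], with the thinned rates as reference.

**Lemma 1.** *For a fluid link and $u<w$,*

$$\int_u^w\sum_j\phi(\dot A_j,x_j)-\int_{T(u)}^{T(w)}\sum_j\phi(\dot D_j,\theta x_j)\ \ge\ a\int_u^w\phi(\theta\dot T,1)+(c-\theta a)\big[T(s)-s\big]_u^w .$$

*Proof.* Change variables by $T$ in the second integral and put $\tau=\dot T$. Where $\tau>0$, (F1) gives $\dot D_j(T)=\dot A_j/\tau$. The integrand on the left becomes

$$\dot A\log(\theta\tau)+a(1-\theta\tau)=a\phi(\theta\tau,1)+(\dot A-a\theta\tau)\log(\theta\tau).$$

We need the last term to be at least $(c-\theta a)(\tau-1)$.

If $\theta<1$, then $c=\theta a$. The term is zero in the first alternative of (F2), and it is a product of two nonpositive numbers in the second. If $\theta=1$, it equals $(c-a)\tau\log\tau\ge(c-a)(\tau-1)$ in the first alternative and zero in the second.

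Where $\tau=0$, every $\dot A_j$ vanishes. The left integrand is then $a$, and the right one is at most $a$. ∎

**Lemma 2.** *Consider a sequence of runs with a common bound on injections per slot, and let $t_n\to\infty$. If $\delta^n_{l,0}(t_ns)/t_n\to0$ locally uniformly in $s$ for every $l$, then the same holds for every $\delta^n_{l,i}$. In particular, (3) has only one solution.*

*Proof.* Let $X_{l,i}$ be a subsequential limit of $D^n_{l,i}(t_n\,\cdot)/t_n$. Apply Lemma 1 on $[0,t]$ and sum over the links.

Since $T_e(0)=0$ and $T_e(t)\ge t$, the left sides telescope along the tunnels to at most $\sum_l\int_0^t\phi(\dot X_{l,0},f_l)=0$. Every term on the right is nonnegative, so $T_e(s)=s/\theta_e$. Now (F1) gives $X_{l,i}(s)=x_{l,i}s$ by induction on $i$.

The argument applies to any solution of (3). Taking a run with $D_{l,0}(t)=\lfloor f_lt\rfloor$ proves uniqueness. ∎

## V. Upper Bound

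### A. The exponent

**Lemma 3.** *If $p_d<p\le2$, then $\mathcal E_p(\nu)>0$ for all nonzero $\nu\in\mathbb R^d$. Moreover, $\beta_1=\beta_2=0$, $\beta_3>1/6$, $\beta_d<1/2$, and $\beta_d=1/2-\Theta(1/d)$.*

*Proof.* Let $L$ be the lower triangular matrix of ones. Then

$$\frac{d}{dt}\|e^{-tL}\nu\|_p^p=-p\,\mathcal E_p(e^{-tL}\nu).$$

So $\mathcal E_p\ge\kappa\|\cdot\|_p^p$ if and only if $\|e^{-tL}\|_{p\to p}\le e^{-\kappa t}$ for all $t\ge0$. For $\kappa=0$ this is accretivity in the sense of [12]. Since

$$\mathcal E_2(\nu)=\tfrac12\|\nu\|_2^2+\tfrac12\Big(\sum_i\nu_i\Big)^2,$$

we can take $\kappa=1/2$ at $p=2$. By Riesz's convexity theorem [13], the logarithm of the $\ell^p$ operator norm of a real matrix is convex in $1/p$. This proves the first claim.

For $d\le2$, the inequality $|\nu_1||\nu_2|^{p-1}\le\|\nu\|_p^p$ gives $p_d=1$. For $d=3$, we have $\mathcal E_{6/5}(243,-32,-32)=-51$, so $p_3>6/5$.

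For $d\ge3$, let $m=\lfloor d/3\rfloor$. Take $m$ entries equal to $2$, then $2m$ entries equal to $-1$, then zeros. This vector has $\mathcal E_p=2^{p-1}m(m+1)-m(2m-1)$. Hence

$$2-p_d\le\log_2\frac{2m+2}{2m-1}=O(1/d).$$

Conversely, let $\eta=2-p\le1/(4d)$ and normalize $\|\nu\|_2^2=d$. All partial sums are at most $d$ in absolute value, and $|u^{\langle1-\eta\rangle}-u|\le\eta(1+u^2)$. Therefore $\mathcal E_p\ge d/2-2\eta d^2\ge0$, and $2-p_d\ge1/(4d)$. ∎

### B. Linearization

Let $\Gamma\subset(0,1]$ be the set of all finite products of the $\theta_e$, including $1$. For every $\eta>0$,

$$\sum_{\gamma\in\Gamma}\gamma^\eta\le\prod_{e:\theta_e<1}(1-\theta_e^\eta)^{-1}<\infty. \tag{4}$$

Traffic leaving $e$ near time $t$ arrived near time $\theta_et$. The error at time $t$ is therefore tied to the errors near the times $\gamma t$, $\gamma\in\Gamma$. The next lemma says that this dependence becomes linear when the errors are large compared with one packet and small compared with $t$.

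**Lemma 4.** *Suppose that no link is critical, and let $0<\alpha<1$. Consider a sequence of runs with a common bound on injections per slot, and numbers $M_n\to\infty$ with $M_n/t_n\to0$. Assume that:*

*(a) $|\delta^n(t)|\le CM_n(t/t_n)^\alpha$ for $0\le t\le2t_n$;*

*(b) $\delta^n_{l,0}(\gamma t_n+M_ns)-\delta^n_{l,0}(\gamma t_n)=o(M_n)$ for all $l$, $\gamma\in\Gamma$ and $s\in\mathbb R$;*

*(c) $\delta^n(\gamma t_n)/M_n\to z(\gamma)$ for all $\gamma\in\Gamma$.*

*Then there are numbers $v_e(\gamma)$, equal to zero for underloaded $e$, such that*

$$z_{l,i}(\gamma)=z_{l,i-1}(\theta_e\gamma)+x_{l,i}\,\gamma\,v_e(\gamma),\qquad (l,i)\in e, \tag{5}$$

$$\sum_{(l,i)\in e}z_{l,i}(\gamma)=0,\qquad e\text{ overloaded}. \tag{6}$$

*Proof.* See the Appendix. ∎

### C. Growth of the error

**Theorem 1.** *Suppose that no link is critical and that each tunnel crosses at most $d$ overloaded links. Let $\beta_d<\beta<1$. In any run with $D_{l,0}(t)=f_lt+O(t^\beta)$ for all $l$,*

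$$D_{l,i}(t)=x_{l,i}t+O(t^\beta),\qquad Q_e(t)=(a_e-c_e)^+t+O(t^\beta).$$

*The implied constants may depend on the run.*

*Proof.* Suppose that $\delta$ is not $O(t^\beta)$. By Lemma 2, $\delta(t)=o(t)$. For large $n$, the supremum

$$K_n=\sup_{t>0}\frac{|\delta(t)|-t/n}{t^\beta}$$

is therefore attained at some $t_n$. Both $K_n$ and $t_n$ tend to infinity. Put $M_n=|\delta(t_n)|=K_nt_n^\beta+t_n/n$.

Then $M_n/t_n\to0$, and condition (a) of Lemma 4 holds with $\alpha=\beta$ and $C=2$. The injection errors up to time $2t_n$ are $O(t_n^\beta)=o(M_n)$, which gives (b). Passing to a subsequence, we obtain a solution of (5)–(6) with

$$z_{l,0}=0,\qquad |z(1)|=1,\qquad |z(\gamma)|\le2\gamma^\beta .$$

By (5), $v_e(\gamma)=O(\gamma^{\beta-1})$.

Choose $p\in(p_d,2]$ with $1-1/p<\beta$. Multiply (6) by $v_e(\gamma)^{\langle p-1\rangle}$ and sum to get

$$\sum_{\gamma\in\Gamma}\sum_l\sum_{i\ge1}z_{l,i}(\gamma)\,v_{l_i}(\gamma)^{\langle p-1\rangle}=0. \tag{7}$$

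The terms are $O(\gamma^{p\beta-p+1})$, so (4) gives absolute convergence.

Join each triple $(l,i,\gamma)$ with $i\ge1$ to its predecessor $(l,i-1,\theta_{l_i}\gamma)$. Each triple has at most one successor, so this partitions the triples into chains starting at $i=0$. Along a chain, the product $m=x_{l,i}\gamma$ is constant.

Let $\nu_1,\nu_2,\dots$ be the values of $v$ along a chain. By (5), its $i$th value of $z$ is $m(\nu_1+\dots+\nu_i)$. Hence it contributes exactly $m\,\mathcal E_p(\nu)$ to (7).

At most $d$ entries of $\nu$ are nonzero, and inserting or deleting zeros does not change $\mathcal E_p$. By Lemma 3, every contribution is positive unless $\nu=0$. So $v=0$, and (5) gives $z=0$. This contradicts $|z(1)|=1$. ∎

## VI. Lower Bound

### A. An underlay with a growing mode

Assign a number $v_e$ to each overloaded link and $v_e=0$ to the other links. For a given $\beta$, define

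$$z_{l,0}=0,\qquad z_{l,i}=\theta_{l_i}^\beta z_{l,i-1}+x_{l,i}v_{l_i},\qquad (G_\beta v)_e=\sum_{(l,i)\in e}z_{l,i}. \tag{8}$$

Here $G_\beta$ is a square matrix indexed by the overloaded links. A null vector of $G_\beta$ gives a solution of (5)–(6) proportional to $\gamma^\beta$.

**Lemma 5.** *Let $d\ge3$ and let $\beta\in(0,\beta_d)$ be rational. There is an underlay with integer rates $f_l$ and no critical link such that:*

1. *every tunnel is a simple path crossing at most $d$ overloaded links;*
2. *$\Gamma=\{1,r,r^2,\dots\}$ for some $r<1$;*
3. *each overloaded link is the only overloaded link of some tunnel;*
4. *every other link holds each packet for exactly one slot, provided that at most $f_l+1$ packets enter tunnel $l$ per slot;*
5. *$G_\beta$ is singular.*

*Proof.* We choose finitely many tunnel patterns and then combine scaled copies of them so that the sums in (8) cancel.

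*Step 1: patterns.* A pattern is a list of at most $d$ labels $\nu_i$. A nonzero label stands for an ordinary link with factor $\theta_i=r$. A zero label stands for a special link with factor $\theta_i=\theta_*$. Starting from $x_0=1$ and $z_0=0$, put

$$x_i=\theta_ix_{i-1},\qquad z_i=\theta_i^\beta z_{i-1}+x_i\nu_i,\qquad \Psi(p)=\sum_{i:\nu_i\ne0}z_i\,\nu_i^{\langle p-1\rangle}.$$

We want a finite family in which, for every real $p$, some pattern has $\Psi(p)<0$. Fix $p^*$ with $1/(1-\beta)<p^*<p_d$, and temporarily set $r=1$.

- The pattern $(1,-\frac14,-\frac14)$ has $\Psi(p)=1-\frac54\,4^{1-p}$. This is negative on $(-\infty,p^\circ]$ for some $p^\circ\in(1,p^*)$.
- A pattern without zeros has $\Psi(p)=\mathcal E_p(\nu)$. By (1), continuity and compactness, finitely many such patterns cover $[p^\circ,p^*]$.
- Let $K=\frac12\theta_*^{\beta-1}$. The pattern $(1,0,-K)$ has
$$\Psi(p)=1-\tfrac12\theta_*^\beta K^{p-1}=1-2^{-1/(1-\beta)}K^{\,p-1/(1-\beta)}.$$
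For small $\theta_*$, this is negative on $[p^*,\infty)$.

The first and last functions are monotone, so their signs on the half-lines are decided at $p^\circ$ and $p^*$. The covering therefore survives small perturbations.

We use this freedom to make each nonzero label equal to $\sigma_i\mu^{j_i}$, with sign $\sigma_i$, integer *level* $j_i$, and one rational $\mu>1$ close to $1$. The two labels $-\frac14$ are kept equal. We also take $r<1$ close to $1$ with $r$ and $r^\beta$ rational, and make $\theta_*$ a power of $r$. Multiplying a pattern's labels by a power of $\mu$ preserves the sign of $\Psi$. So we may assume that pattern $k$ has lowest level $0$ and highest level $J_k$.

*Step 2: weights.* For pattern $k$, let $P_{k,m}$ be the sum of $\sigma_iz_i$ over its labels of level $m$. Then $\Psi_k(p)=\sum_mP_{k,m}\mu^{m(p-1)}$. Define

$$\tilde P_k(y)=\sum_{m=0}^{J_k}P_{k,m}\,y^m(1-y)^{J_k-m},\qquad 0\le y\le1.$$

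The substitution $y/(1-y)=\mu^{p-1}$ shows that $\min_k\tilde P_k<0$ on $(0,1)$. The first pattern makes this true at $y=0$, and the last makes it true at $y=1$.

For a small rational $\eta>0$, the functions $g_k=\max(-\tilde P_k,0)+\eta$ consequently satisfy $\sum_kg_k\tilde P_k<0$ on $[0,1]$. Following Pólya's method [14], set

$$w_{k,j}=\binom{N-J_k}{j}g_k(j/N)\quad(0\le j\le N-J_k),\qquad S_j=\sum_{k,m}P_{k,m}w_{k,j-m},$$

with $w_{k,j}=0$ outside the stated range. Uniformly in $0\le j\le N$, with $y=j/N$,

$$\binom{N-J_k}{j-m}\Big/\binom Nj=y^m(1-y)^{J_k-m}+O(1/N).$$

Hence $S_j/\binom Nj=\sum_kg_k(y)\tilde P_k(y)+o(1)$. Fix $N$ so large that $S_j<0$ for all $0\le j\le N$.

*Step 3: the network.* Create ordinary links $(j,\sigma,b)$ for $0\le j\le N$, $\sigma=\pm1$ and $b\in\mathbb Z_d$. Give them factor $r$ and value $v=\sigma\mu^j$. Create one special link, with factor $\theta_*$ and value $v=0$.

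For each pattern $k$, each $0\le j\le N-J_k$, and each $\sigma$ and $b$, create a tunnel of rate $w_{k,j}\mu^{-j}$. Its $i$th link is the special link if $\nu_i=0$, and is $(j+j_i,\sigma\sigma_i,b+i)$ otherwise. These links are distinct. The value that (8) assigns to its $i$th hop is $\sigma w_{k,j}z_i$.

At the special link, the contributions cancel between $\sigma=1$ and $\sigma=-1$. At link $(j,\sigma,b)$, they sum to $\sigma S_j$. Add a tunnel that uses only this link, with rate $-S_j/(r\mu^j)>0$. It contributes $-\sigma S_j$. Add also a tunnel of rate $1$ that uses only the special link, which contributes zero. Now $G_\beta v=0$.

All rates are rational, so we can scale them to make every $x_{l,i}$ an integer. Set $c_e=\sum_{(l,i)\in e}x_{l,i}$. The chosen factors then solve (3), and all these links are overloaded.

Finally, make the links vertex-disjoint and give each tunnel its own source and destination. Join the successive pieces of each tunnel by connecting links whose capacity exceeds any possible input per slot. These links are underloaded and do not change $G_\beta$. ∎

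### B. Growth in the packet network

We now show that the mode appears in an actual run. A *tie-breaking rule* is any deterministic rule that orders simultaneous arrivals using only the history so far.

**Theorem 2.** *Let $d\ge3$ and $0<\alpha<\beta_d$. There is an underlay with integer rates $f_l$, no critical link, and at most $d$ overloaded links per tunnel, with the following property. For every tie-breaking rule, there is a run that injects exactly $f_l$ packets into each tunnel $l$ in all but finitely many slots, and in which some tunnel satisfies both*

$$\limsup_{t\to\infty}\frac{|D_{l,|l|}(t)-x_{l,|l|}t|}{t^\alpha}=\infty,\qquad \limsup_{t\to\infty}\frac{\big|\sum_{e\in l}\big(Q_e(t)-(a_e-c_e)^+t\big)\big|}{t^\alpha}=\infty .$$

*Proof.* Choose a rational $\beta\in(\alpha,\beta_d)$ and take the underlay of Lemma 5. Since $G_\beta$ is singular, the unit vector $\mathbf 1_{e^*}$ of some overloaded link lies outside its range. Let $l^*$ be a tunnel whose only overloaded link is $e^*$.

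Consider (5)–(6) for $\gamma\in r^{\mathbb Z}$, with all $z_{l,0}=0$. At an overloaded link they give

$$\gamma v_e(\gamma)=-\frac1{c_e}\sum_{(l,i)\in e}z_{l,i-1}(\theta_e\gamma),$$

and at other links they copy the preceding value. So $z(\gamma)$ is a fixed linear function of finitely many of $z(r\gamma),z(r^2\gamma),\dots$.

Write this recursion in first-order form. Increase $\alpha$ slightly, keeping $\alpha<\beta$, so that no eigenvalue has modulus $r^{-\alpha}$. Splitting into the spectral subspaces inside and outside that circle gives:

$(*)$ The only solution with zero inputs and $|z(\gamma)|\le C\gamma^\alpha$ on all of $r^{\mathbb Z}$ is $z=0$.

Let the *base run* inject exactly $f_l$ packets in every slot. Let $\zeta$ be the piecewise linear tent function supported on $[r,1/r]$ with peak $\zeta(1)=1$. Run $n$ has the same injections, except that at integer times

$$\delta^n_{l^*,0}(t)=\lfloor n^{3/4}\zeta(t/n)\rfloor .$$

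For large $n$, this changes finitely many slots by one packet each. Run $n$ agrees with the base run up to time $rn-1$.

Suppose that the base run and all these runs have error $O(t^\alpha)$. Then $K_n=\sup_{t>0}|\delta^n(t)|/t^\alpha$ is finite, and it is at least $\lfloor n^{3/4}\rfloor/n^\alpha$. There are two cases.

*Case 1: $K_n/n^{3/4-\alpha}\to\infty$ along a subsequence.* Choose $t_n$ with $|\delta^n(t_n)|\ge K_nt_n^\alpha/2$, and put $M_n=K_nt_n^\alpha$. The base run has error $O(t^\alpha)$ and $K_n\to\infty$, so $t_n\ge rn-1$ for large $n$. Thus $n^{3/4}=o(M_n)$, and Lemma 2 gives $M_n=o(t_n)$.

Pass to a subsequence along which $\delta^n(\gamma t_n)/M_n$ converges for every $\gamma\in r^{\mathbb Z}$. Apply Lemma 4 at the times $r^{-k}t_n$, for each $k\ge0$. The limit solves (5)–(6) with zero inputs, $|z(\gamma)|\le\gamma^\alpha$ and $|z(1)|\ge1/2$. This contradicts $(*)$.

*Case 2: $K_n=O(n^{3/4-\alpha})$.* Take $t_n=n$ and $M_n=n^{3/4}$. Condition (b) of Lemma 4 holds because $\zeta$ is Lipschitz. As before, we obtain a solution of (5)–(6) on $r^{\mathbb Z}$ with $|z(\gamma)|\le C\gamma^\alpha$.

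Its only nonzero input is $z_{l^*,0}(1)=1$. It vanishes for $\gamma<1$, because the base run's error up to time $n$ is $o(n^{3/4})$. Since $\beta>\alpha$, the sums

$$\hat z=\sum_\gamma\gamma^{-\beta}z(\gamma),\qquad \hat v=\sum_\gamma\gamma^{1-\beta}v(\gamma)$$

converge. By (5) they satisfy the recursion in (8), except that $\hat z_{l^*,0}=1$. Then (6) gives $G_\beta\hat v+\theta_{e^*}^\beta\mathbf 1_{e^*}=0$, contradicting the choice of $e^*$.

Hence one of the runs has an error that is not $O(t^\alpha)$. It remains to locate this error in a tunnel's backlog and deliveries. By work conservation and (2),

$$D_{l,i}\big(t+Q_e(t)/c_e\big)=D_{l,i-1}(t)+O(1),\qquad (l,i)\in e. \tag{9}$$

If every overloaded link had $Q_e(t)=(a_e-c_e)t+O(t^\alpha)$, then (9) and induction along the tunnels would give $\delta=O(t^\alpha)$. So this estimate fails at some overloaded link $e$.

Take a tunnel $l$ whose only overloaded link is $e$. Its backlog is $Q_e+O(1)$, which proves the second assertion. Also, (9) gives

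$$D_{l,|l|}\big(t+Q_e(t)/c_e\big)=f_lt+O(1).$$

A delivery error of $O(t^\alpha)$ would thus imply the failed estimate for $Q_e$. This proves the first assertion. ∎

## VII. Conclusion

For FIFO underlays without critical links and with at most $d$ overloaded links per tunnel, we determined the worst-case exponent with which bounded injection errors grow. It is zero for $d\le2$ and positive from $d=3$ on, and it approaches $1/2$ at rate $1/d$. An overlay that measures reduction factors or backlog growth therefore cannot rely on the $O(1/t)$ accuracy of a single link.

The lower bound is a worst case over networks and holds along a sequence of times. We have not determined the behavior at the exponent $\beta_d$ itself, or in the presence of critical links. Our results concern fixed injection rates, and extending them to policies that react to the backlogs remains open.

## Appendix: Proof of Lemma 4

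Constants denoted by $C$ do not depend on $n$, $\gamma$ or $R$.

### A. The limit network

For $\gamma\in\Gamma$, consider the functions

$$s\mapsto\frac{D^n_{l,i}(\gamma t_n+M_ns)-x_{l,i}\gamma t_n}{M_n}.$$

They are nondecreasing and uniformly Lipschitz. By (a), they have locally uniform limits $X^\gamma_{l,i}$ on $\mathbb R$ along a diagonal subsequence. Conditions (a)–(c) give

$$|X^\gamma_{l,i}(s)-x_{l,i}s|\le C\gamma^\alpha,\qquad \dot X^\gamma_{l,0}=f_l,\qquad X^\gamma_{l,i}(0)=z_{l,i}(\gamma).$$

For each $e$ and $\gamma$, regard the $X^{\theta_e\gamma}_{l,i-1}$ as inputs and the $X^\gamma_{l,i}$ as outputs, where $(l,i)\in e$. Their centering constants agree, because $x_{l,i-1}\theta_e=x_{l,i}$. So (2) passes to the limit. We claim that they form a fluid link.

Suppose that $e$ is overloaded. By (a), for every $\eta>0$ and all large $n$, it transmits at full capacity throughout $[\eta t_n,2t_n]$. There $D^n_e(t)-c_et$ is constant, and by (a) its absolute value is at most $CM_n\eta^\alpha$. Since $\eta$ is arbitrary,

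$$\sum_{(l,i)\in e}X^\gamma_{l,i}(s)=c_es.$$

This proves (6). It also gives (F1) and (F2) with

$$T^\gamma_e(s)=\frac1{c_e}\sum_{(l,i)\in e}X^{\theta_e\gamma}_{l,i-1}(s).$$

Suppose that $e$ is underloaded. Its inputs and outputs then come from the same window. Section IV applies with $T^\gamma_e(s)=s+q^\gamma_e(s)/c_e$, where $q^\gamma_e\le C\gamma^\alpha$ is the limiting backlog.

In both cases,

$$|T^\gamma_e(s)-s/\theta_e|\le C\gamma^\alpha. \tag{10}$$

### B. The total entropy loss is finite

Put

$$h^\gamma_{l,i}=\phi(\dot X^\gamma_{l,i},x_{l,i}),\qquad H^\gamma_{l,i}(R)=\int_{-\gamma R}^{\gamma R}h^\gamma_{l,i}.$$

The functions $h^\gamma_{l,i}$ are uniformly bounded, and $h^\gamma_{l,0}=0$. Apply Lemma 1 on $[-\theta_e\gamma R,\theta_e\gamma R]$. By (10),

$$a_e\int_{-\theta_e\gamma R}^{\theta_e\gamma R}\phi(\theta_e\dot T^\gamma_e,1)\le\sum_{(l,i)\in e}\Big(H^{\theta_e\gamma}_{l,i-1}(R)-H^\gamma_{l,i}(R)\Big)+B^\gamma_e(R).$$

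Here $B^\gamma_e(R)$ is the integral of $\sum_{(l,i)\in e}h^\gamma_{l,i}$ over two intervals of length $C\gamma^\alpha$ centered at $\pm\gamma R$. For underloaded $e$, it also includes $q^\gamma_e(\gamma R)+q^\gamma_e(-\gamma R)$. In particular, $B^\gamma_e(R)\le C\gamma^\alpha$.

Sum over $e$ and $\gamma$. The sums converge absolutely by (4), since $H^\gamma_{l,i}(R)\le C\gamma R$. Each $H^\gamma_{l,i}$ with $i\ge1$ occurs once with a minus sign and at most once with a plus sign. Therefore

$$\sum_{e,\gamma}a_e\int_{-\theta_e\gamma R}^{\theta_e\gamma R}\phi(\theta_e\dot T^\gamma_e,1)\le\sum_{e,\gamma}B^\gamma_e(R)\le C. \tag{11}$$

### C. The total entropy loss is zero

Call a function $g$ *negligible* if $\{|g|>\eta\}$ has finite measure for every $\eta>0$. Letting $R\to\infty$ in (11) shows that each $\dot T^\gamma_e-1/\theta_e$ is negligible.

We claim that each $\dot X^\gamma_{l,i}-x_{l,i}$ is negligible. This holds for $i=0$. For the induction step, (F1) gives

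$$\dot X^\gamma_{l,i}(T^\gamma_e(s))=\dot X^{\theta_e\gamma}_{l,i-1}(s)\big/\dot T^\gamma_e(s)$$

for almost every $s$ with $\dot T^\gamma_e(s)>0$. Outside a set of finite measure, the right side is as close to $x_{l,i}$ as we wish. The map $T^\gamma_e$ is onto and Lipschitz, so the image of the exceptional set also has finite measure. This proves the claim.

Each $h^\gamma_{l,i}$ is thus bounded and negligible. Its integral over an interval of fixed length tends to zero as the interval moves to infinity.

For underloaded $e$, the total output rate on $\{q^\gamma_e>0\}$ is $c_e>a_e$. This is where we use the absence of critical links. By the claim, that set has finite measure. Since $q^\gamma_e$ is Lipschitz, it tends to zero at $\pm\infty$.

Consequently $B^\gamma_e(R)\to0$ for every $e$ and $\gamma$. Dominated convergence in (11) now gives $\dot T^\gamma_e=1/\theta_e$ almost everywhere. By (F1) and induction on $i$,

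$$X^\gamma_{l,i}(s)=x_{l,i}s+z_{l,i}(\gamma).$$

Evaluating (F1) at $s=0$ yields (5), with $v_e(\gamma)=-T^\gamma_e(0)/\gamma$. For underloaded $e$, the backlog $q^\gamma_e$ is constant and vanishes at infinity, so $v_e(\gamma)=0$. ∎
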